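\documentclass[12pt,a4paper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large Optimal spirals with control in a symmetric oval:\\
the inverted spherical pendulum\\ and its higher-order analogues}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the optimal stabilization of a nonlinear system of order $q\ge2$ that is affine in a two-dimensional control, with an invertible input matrix and a running cost that has a nondegenerate minimum at the equilibrium position. The control set is any centrally symmetric convex set with a $C^2$ boundary of positive curvature. It need not be a disc or close to one. We construct $2\lfloor q/2\rfloor$ one-parameter families of globally optimal solutions that reach the equilibrium in finite time, while the control turns monotonically and infinitely many times along the boundary of the control set. The case $q=2$ covers the exact equations of an inverted spherical pendulum on an anisotropic base. Two examples show that the underlying self-similar spirals can be absent if the control set has corners or is not centred at the origin.
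\end{abstract}

\section{Introduction}

{\let\thefootnote\relax\footnotetext{Key words: singular extremal, Fuller problem, spiral, self-similar solution, blow-up, inverted spherical pendulum.

Mathematics Subject Classification: 34C25, 34H15, 49K15, 49N90.}}

The inverted pendulum is a standard test case for the stabilization of mechanical systems. It can be kept upright by vibrating its pivot \cite{Kap} or by moving the pivot horizontally \cite{For}. Suppose that the horizontal force is bounded and that one minimizes the integral of the squared deviation from the vertical. Then the upright position is a singular extremal of second order: along it, the maximum condition of Pontryagin's principle does not determine the control.

With a scalar control, optimal trajectories typically enter such an extremal after infinitely many switchings in a finite time. This is the Fuller phenomenon \cite{Ful,ZB}. A two-dimensional control allows other behaviour. For the Fuller problem with control in a disc, Zelikin and Borisov \cite{ZB} and Chukanov and Milyutin \cite{CM} found optimal logarithmic spirals, along which the control makes infinitely many turns around the circle. Analogues of higher order, with control in a Euclidean ball, appear in \cite{ZKL}. For control in a triangle, the optimal synthesis can have a chaotic part \cite{ZLH}.

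Our starting point is the theorem of Manita and Ronzhina \cite[Theorem 1]{MR19}, see also \cite{MR22}. They proved that optimal spirals survive for the linearized spherical pendulum $\ddot x=Kx+u$, $|u|\le1$, with $K$ diagonal and nondegenerate. Further linear systems are treated in \cite{RM24a}. Ronzhina, Manita and Lokutsievskiy \cite{RML1,RML2} found spiral solutions for a class of Hamiltonian systems with control in a disc. Spiral extremals have also been constructed in a rocket problem \cite{RM23} and for nonlinear perturbations of the Fuller problem in a disc \cite{RM24b,RM25}.

To our knowledge, all these persistence results start from a leading part that is invariant under rotations, so that its spirals are given by a formula. This is a restrictive condition. It fails for the pendulum as soon as the base has different masses along the two axes, or the two deviations have different weights in the cost. Perturbing the explicit spirals reaches only problems that are nearly isotropic.

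We show that rotational invariance is not needed. The main result, Theorem~\ref{main}, extends \cite[Theorem 1]{MR19} in three ways. First, the disc is replaced by any centrally symmetric oval of positive curvature, for instance an ellipse of any eccentricity. Second, the system is nonlinear, and the spirals are proved to be the unique global minimizers for their initial states. Third, the order $q\ge2$ is arbitrary, and there are $\lfloor q/2\rfloor$ families for each direction of rotation. Proposition~\ref{sharp} shows that neither the assumption on the boundary nor central symmetry can simply be dropped from the existence theorem for self-similar spirals. We do not claim that our families contain all spirals, and we do not describe the other optimal trajectories.

As in \cite{ZB,ZLH,MR19}, we blow up the singular point and look for a periodic solution. Here no formula for it is available, and we obtain it from Schauder's theorem. The main difficulty is to keep the fixed point away from solutions that move along a line, as Fuller's do. We prove that one step of the fixed point map turns a loop of small width $\eta$ into a loop of width at least $c\eta\log(1/\eta)$. Width is a concave function of the inverse angle, so this yields an invariant convex set that contains no degenerate loops.

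Some ingredients are classical. Lemma~\ref{loops} is an elementary case of the cyclic variation diminishing property \cite{MSW}; for the use of that property in scalar relay feedback see \cite{Gru}. The idea of finding a fixed point away from a repelling one goes back to Browder \cite{Bro}. Lemma~\ref{opt} adapts the sufficiency argument of Mangasarian \cite{Man} to nonlinear dynamics, and Lemma~\ref{persist} uses the Lyapunov--Perron method \cite{Har}.

\section{Problem formulation}

A point mass $m$ is carried by a massless rod of length $l$. The rod is hinged without friction to a base with horizontal position $\xi\in\R^2$, on which a force $u\in U\subset\R^2$ acts. The base has mass matrix $M=\operatorname{diag}(M_1,M_2)$ with $M_1,M_2>0$. Unequal masses occur, for example, when a carriage runs on a moving bridge. The model of \cite{MR19} has $M_1=M_2$, and $U$ is the unit disc.

Let $x_1,x_2$ be the angles between the rod and the two vertical coordinate planes. The unit vector along the rod is $(r,r_3)$, where $r=(\sin x_1,\sin x_2)$ and $r_3=\sqrt{1-|r|^2}$. The Euler--Lagrange equations are
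\[
(M+mE)\ddot\xi+ml\ddot r=u,\qquad \ddot\xi+l\ddot r=(g+l\ddot r_3)\,r/r_3,
\]
where $E$ is the identity matrix and $g$ is the acceleration of gravity. Eliminating $\ddot\xi$ gives
\[
lM\ddot r=(g+l\ddot r_3)(M+mE)\,r/r_3-u.
\]
Since $\ddot r_3=-\langle r,\ddot r\rangle/r_3+O(|\dot r|^2)$, this can be solved for $\ddot r$ near $r=0$. In terms of $x=(x_1,x_2)$ we get
\begin{equation}\label{pend}
\ddot x=f(x,\dot x)+B(x)u,\qquad B(0)=-(lM)^{-1}.
\end{equation}
Here $f$ and $B$ are analytic, and the linear part of $f$ is $Kx$ with $K=\frac glM^{-1}(M+mE)$. We wish to minimize $\int_0^\infty|x|^2\,dt$ for the exact system \eqref{pend}. Note that if $U$ is a disc and $M_1\ne M_2$, then the set $B(0)U$ of available accelerations is a noncircular ellipse.

\section{Optimal control problem. Main result}

Let $q\ge2$, let $x,u\in\R^2$, and write $X=(x,\dot x,\dots,x^{(q-1)})$.

\medskip\noindent\emph{Problem 1.}
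\[
\int_0^\infty \ell(x(t))\,dt\to\inf,
\]
\[
x^{(q)}=f(X)+B(X)u,\qquad u(t)\in U,\qquad X(0)=X^0.
\]
Controls are measurable, and $X(t)$ ranges over an open set containing the origin on which the data are defined. We assume the following.
\begin{itemize}
\item[(A1)] $f$ and $B$ are smooth, $f(0)=0$, and $\det B(0)\ne0$.
\item[(A2)] $\ell$ is smooth, $\ell\ge0$, $\ell(0)=0$, and the Hessian $\ell''(0)$ is positive definite.
\item[(A3)] $U$ is a \emph{symmetric oval}: a compact convex set with $U=-U$, bounded by a $C^2$ curve of positive curvature.
\end{itemize}
Invertible linear changes of $x$ and of $u$ preserve these assumptions. We use them to arrange, from now on, that
\[
\ell''(0)=E,\qquad B(0)=E.
\]
All the anisotropy of the leading part is then contained in $U$.

We identify $\R^2$ with $\C$ and write $a\wedge b=\det(a,b)$. A \emph{loop} is a continuous map $v\colon\R\to\C\setminus\{0\}$ with $v(\sigma+\pi)=-v(\sigma)$ whose argument is strictly increasing and gains $\pi$ on each interval of length $\pi$. Thus
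\begin{equation}\label{wedge}
v(\sigma-r)\wedge v(\sigma)>0\qquad(0<r<\pi).
\end{equation}
A loop is \emph{regular} if it is $C^1$ and $v\wedge v'>0$. Put $\kappa=2$ if the derivatives of $f$ and $B$ with respect to $x^{(q-1)}$ vanish at $X=0$, and $\kappa=1$ otherwise.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}. There are $2\lfloor q/2\rfloor$ triples $(\alpha,\bar x,\bar u)$, depending only on $U$ and $q$, with the following properties. Half of the numbers $\alpha$ are positive and half are negative, $\bar x$ and $\bar u$ are regular loops, and $\bar u$ runs along $\partial U$.

For every $\nu\in(0,\kappa)$ there is $T_0>0$ such that each triple, each phase $\beta\in\R/2\pi\mathbb Z$ and each $T\in(0,T_0]$ give an admissible pair
\begin{equation}\label{asym}
\begin{aligned}
x(t)&=(T-t)^q\bigl[\bar x(\alpha\log(T-t)+\beta)+O((T-t)^\nu)\bigr],\\
u(t)&=\bar u(\alpha\log(T-t)+\beta)+O((T-t)^\nu),\qquad 0\le t<T,
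\end{aligned}
\end{equation}
with $x=u=0$ for $t\ge T$. This pair is the unique optimal solution of Problem~1 for its initial state.

On $[0,T)$ the control is $C^1$ and lies on $\partial U$. Both $x$ and $u$ turn monotonically about the origin, with angular speeds between two positive multiples of $(T-t)^{-1}$. For fixed $T$, different choices of the triple and the phase give different solutions.
\end{theorem}

\begin{corollary}\label{corpend}
For all $M_1,M_2,m,l>0$ and every symmetric oval $U$, the nonlinear pendulum \eqref{pend} has a one-parameter family of optimal spirals \eqref{asym} for each direction of rotation, with $q=2$ and any prescribed $\nu\in(0,2)$. If $M_1=M_2$ and $U$ is a disc, one can take $\alpha=\pm\sqrt5$, with $\bar x(\sigma)$ and $\bar u(\sigma)$ constant multiples of $e^{i\sigma}$.
\end{corollary}

\begin{corollary}\label{corell}
Consider Problem~1 with $x,u\in\R^n$, $n\ge2$, under \textup{(A1)} and \textup{(A2)}, and let $U$ be any solid ellipsoid centred at the origin. Then there are at least $n(n-1)\lfloor q/2\rfloor$ one-parameter families of optimal solutions of the form \eqref{asym}, with planar profiles $\bar x,\bar u$.
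\end{corollary}

The problem of \cite{MR19} is the case $q=2$, $f=Kx$, $B=E$, $\ell=|x|^2/2$, $U=\{|u|\le1\}$. There the remainder has an unspecified positive exponent. Here any exponent below $2$ is allowed, for any matrix $K$.

Below, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Extremals and optimal solutions}

Let $h(\psi)=\max_{u\in U}\langle\psi,u\rangle$. We recall some standard consequences of (A3), see \cite{Sch}. The function $h$ is $C^2$ away from $0$, and the maximum is attained only at $u=\nabla h(\psi)\in\partial U$. The map $\nabla h$ is odd and positively homogeneous of degree zero. The curve $\gamma(\vartheta)=\nabla h(e^{i\vartheta})$ satisfies
\begin{equation}\label{gamma}
\gamma'(\vartheta)=\rho(\vartheta)\,ie^{i\vartheta},
\end{equation}
where $\rho>0$ is the radius of curvature. Finally, by Blaschke's rolling theorem, $U$ lies in the disc of radius $\max\rho$ that has the same outer normal at a given boundary point. Hence
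\begin{equation}\label{strong}
\langle\psi,\nabla h(\psi)-\tilde u\rangle\ge c\,|\psi|\,|\nabla h(\psi)-\tilde u|^2\qquad(\tilde u\in U,\ \psi\ne0).
\end{equation}

Put $G(X,u)=f(X)+B(X)u$ and $G_k=\partial G/\partial x^{(k)}$. With adjoint variables $p=(p_0,\dots,p_{q-1})$ and $\psi=p_{q-1}$, the normal equations of the maximum principle are
\begin{equation}\label{adj}
\dot p_0=\nabla\ell(x)-G_0^\top\psi,\qquad \dot p_k=-p_{k-1}-G_k^\top\psi\quad(1\le k<q),
\end{equation}
and $u=\nabla h(B^\top\psi)$ whenever $B^\top\psi\ne0$. The solution $X=p=0$, $u=0$ is singular. Introduce
\[
\tau=T-t,\qquad \eps=(-1)^{q+1},
\]
\[
z_k=(-1)^kx^{(q-k)}\quad(1\le k\le q),\qquad z_{q+1+k}=\eps p_k\quad(0\le k<q).
\]
The Hamiltonian system becomes
\begin{equation}\label{ham}
\begin{aligned}
dz_1/d\tau&=G(X,u),&& u=\nabla h(\eps B^\top z_{2q}),\\
dz_k/d\tau&=z_{k-1},&& 2\le k\le q,\\
dz_{q+1}/d\tau&=(-1)^q\nabla\ell(x)+G_0^\top z_{2q},\\
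dz_{q+1+k}/d\tau&=z_{q+k}+G_k^\top z_{2q},&& 1\le k<q.
\end{aligned}
\end{equation}
Problem 1 is not convex in general, so the optimality of an extremal needs a proof.

\begin{lemma}\label{opt}
Let $z$ solve \eqref{ham} for $0<\tau\le\tau_1$, and suppose that
\[
|z_k|\le C_0\tau^k\quad(1\le k\le 2q),\qquad |z_{2q}|\ge\tau^{2q}/C_0.
\]
There is $T_0>0$, depending only on $C_0$, $\tau_1$ and the data, such that for $T\le T_0$ the corresponding pair $(x,u)$, continued by zero for $t\ge T$, is the unique optimal solution of Problem~1 for its initial state.
\end{lemma}

\begin{proof}
Let $(\tilde x,\tilde u)$ be any admissible pair with the same initial state. Write $\delta x=\tilde x-x$, and define $\delta X$ and $\delta u$ in the same way. Fix a small closed ball about $X=0$ on which $\ell''\ge E/2$ and $B$ is invertible. Velocities are bounded in this ball and $X(0)=O(T)$. So for small $T\le1$ both trajectories stay in the ball on $[0,T]$. All integrals with respect to $t$ below are over $[0,T]$.

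By \eqref{adj},
\[
\frac d{dt}\langle p,\delta X\rangle=\langle\nabla\ell(x),\delta x\rangle+\langle\psi,W\rangle,
\]
where
\begin{align*}
W&=G(\tilde X,\tilde u)-G(X,u)-D_XG(X,u)\,\delta X\\
&=B(X)\,\delta u+O(|\delta X|^2+|\delta X||\delta u|).
\end{align*}
Since $\delta X(0)=0$ and $p(T)=0$, it follows that
\begin{multline*}
\int(\ell(\tilde x)-\ell(x))\,dt\\
=\int\bigl(\ell(\tilde x)-\ell(x)-\langle\nabla\ell(x),\delta x\rangle\bigr)\,dt-\int\langle\psi,W\rangle\,dt.
\end{multline*}
Apply \eqref{strong} to $B^\top\psi$, use the two bounds on $|\psi|=|z_{2q}|$, and estimate the mixed term by Young's inequality. This gives
\begin{equation}\label{gap}
\int(\ell(\tilde x)-\ell(x))\,dt\ge cI_1-CI_2,
\end{equation}
where
\[
I_1=\int(|\delta x|^2+\tau^{2q}|\delta u|^2)\,dt,\qquad I_2=\int\tau^{2q}|\delta X|^2\,dt.
\]

For $0\le k<q$ we have the interpolation inequality $\int_1^2|w^{(k)}|^2\le C\int_1^2(|w|^2+|w^{(q)}|^2)$. Rescale it to the intervals $2^{-j-1}T\le\tau\le2^{-j}T$ and sum over $j\ge0$. We get
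\[
\int\tau^{2k}|\delta x^{(k)}|^2\,dt\le C\int\bigl(|\delta x|^2+\tau^{2q}|\delta x^{(q)}|^2\bigr)\,dt,
\]
with $C$ independent of $T$. Now $\tau^{2q}\le T^2\tau^{2k}$ and $|\delta x^{(q)}|\le C(|\delta X|+|\delta u|)$. Hence $I_2\le CT^2(I_1+I_2)$, and for small $T$ the right side of \eqref{gap} is at least $cI_1/2$.

After time $T$ the cost of $x$ is zero and that of $\tilde x$ is nonnegative. So $x$ is optimal. If the two costs are equal, then $I_1=0$, and $\ell(\tilde x)=0$ for $t\ge T$. The origin is an isolated zero of $\ell$, so $\tilde x=x$ everywhere and $\tilde u=u$ almost everywhere.
\end{proof}

\subsection{Model problem}

The leading part of Problem 1 is the following.

\medskip\noindent\emph{Problem 2.}
\[
\frac12\int_0^\infty|x|^2\,dt\to\inf,\qquad x^{(q)}=u\in U,\qquad X(0)=X^0.
\]
With $z_0=u$, its Hamiltonian system is
\begin{equation}\label{model}
dz_k/d\tau=z_{k-1}\quad(1\le k\le2q),\qquad z_0=\nabla h(\eps z_{2q}).
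\end{equation}
We look for self-similar solutions
\begin{equation}\label{self}
z_k=\tau^kv_k(\alpha\log\tau+\beta),\qquad 0\le k\le2q,
\end{equation}
with $\alpha\neq0$ and bounded $2\pi$-periodic profiles $v_k$. Whatever the phase $\beta$, system \eqref{model} is equivalent to
\begin{gather}
\alpha v_k'+kv_k=v_{k-1}\qquad(1\le k\le2q),\label{chain}\\
v_0=\nabla h(\eps v_{2q}).\label{close}
\end{gather}

For the unit disc one can take $v_k=e^{i\sigma}/\prod_{m=1}^k(m+i\alpha)$. When $\alpha>0$, condition \eqref{close} then reads
\begin{equation}\label{disc}
\Phi(\alpha):=\sum_{k=1}^{2q}\arctan\frac\alpha k=j\pi,\qquad j\in J,
\end{equation}
where $J=\{j:1\le j\le q-1,\ (-1)^j=\eps\}$ has $\lfloor q/2\rfloor$ elements. These are the known logarithmic spirals \cite{ZB,CM,ZKL}. For $q=2$ one gets $\alpha=\sqrt5$. The next theorem gives a counterpart of each of them for every symmetric oval.

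\begin{theorem}\label{thmodel}
Let $U$ be a symmetric oval and $q\ge2$. For each $j\in J$ and each sign of $\alpha$, system \eqref{chain}--\eqref{close} has a solution in which all the $v_k$ are regular loops. The resulting $2\lfloor q/2\rfloor$ controls $v_0(\alpha\log\tau+\beta)$ are distinct, whatever their phases.
\end{theorem}

We prove this in Section~\ref{periodic}.

\subsection{Blowing up the singular point}

Put $s=\log\tau$ and $z_k=\tau^k\zeta_k$. Then $x^{(q-k)}=(-\tau)^k\zeta_k$ for $1\le k\le q$, and $u=\nabla h(\eps B^\top\zeta_{2q})$. System \eqref{ham} takes the form
\begin{equation}\label{blow}
\frac{d\zeta_k}{ds}+k\zeta_k=
\begin{cases}
G(X,u),&k=1,\\
\zeta_{k-1},&2\le k\le q,\\
\bigl(\int_0^1\ell''(\lambda x)\,d\lambda\bigr)\zeta_q+\tau^qG_0^\top\zeta_{2q},&k=q+1,\\
\zeta_{k-1}+\tau^{2q+1-k}G_{k-q-1}^\top\zeta_{2q},&q+2\le k\le2q.
\end{cases}
\end{equation}
We write it as $d\zeta/ds=\mathcal F(\zeta,e^s)$. The map $\mathcal F(\zeta,\tau)$ is $C^1$ near every point with $\tau=0$ and $\zeta_{2q}\ne0$. Locally uniformly in such $\zeta$,
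\begin{equation}\label{small}
\mathcal F(\zeta,\tau)-\mathcal F(\zeta,0)=O(\tau^\kappa).
\end{equation}
This is clear for $\kappa=1$. For $\kappa=2$, note that $x^{(q-1)}=O(\tau)$ and the other components of $X$ are $O(\tau^2)$. So $f$ and $B-E$ are $O(\tau^2)$, and $G_{q-1}=O(\tau)$, which gives \eqref{small}.

A solution of \eqref{chain}--\eqref{close} gives the periodic solution
\[
\zeta^0(s)=\bigl(v_k(\alpha s+\beta)\bigr)_{k=1}^{2q}
\]
of the limit system $d\zeta/ds=\mathcal F(\zeta,0)$.

\subsection{Periodic solutions}\label{periodic}

By \eqref{gamma}, $\gamma\wedge\gamma'=\rho\,h(e^{i\vartheta})>0$. Also $\langle\gamma(\vartheta),e^{i\vartheta}\rangle>0$. So $\gamma$ is a regular loop, and it has a continuous argument $\chi$ with $|\chi(\vartheta)-\vartheta|<\pi/2$. Rotate the plane so that $h(e^{i\vartheta})$ is largest at $\vartheta=0$. Then $\chi(0)=0$.

Let $\Theta$ be the set of increasing bi-Lipschitz maps $\theta\colon\R\to\R$ with $\theta(0)=0$ and $\theta(\sigma+\pi)=\theta(\sigma)+\pi$. We regard $\theta$ as a trial value for the argument of $\eps v_{2q}$. Given $\theta\in\Theta$ and $\alpha>0$, put $v_0=\gamma\circ\theta$ and solve \eqref{chain} by
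\begin{equation}\label{conv}
\begin{aligned}
v_k(\sigma)&=\frac1\alpha\int_0^\infty e^{-kr/\alpha}v_{k-1}(\sigma-r)\,dr\\
&=\frac1{\alpha(1+e^{-k\pi/\alpha})}\int_0^\pi e^{-kr/\alpha}v_{k-1}(\sigma-r)\,dr.
\end{aligned}
\end{equation}
The second equality uses $v_{k-1}(\sigma+\pi)=-v_{k-1}(\sigma)$, a property that $v_k$ inherits.

\begin{lemma}\label{loops}
The maps $v_1,\dots,v_{2q}$ are regular loops. The arguments $\theta_k$ of $v_k$ can be chosen so that $\theta_0=\chi\circ\theta$ and $0<\theta_{k-1}-\theta_k<\pi$.
\end{lemma}

\begin{proof}
The map $v_0$ is a loop. If $v_{k-1}$ is a loop, then \eqref{wedge} and \eqref{conv} give $v_k\wedge v_{k-1}>0$. So $v_k\ne0$, and the angle from $v_k$ to $v_{k-1}$ is a continuous $\pi$-periodic function with values in $(0,\pi)$. Subtract it from $\theta_{k-1}$ to define $\theta_k$. Finally, $\alpha\,v_k\wedge v_k'=v_k\wedge v_{k-1}>0$ by \eqref{chain}.
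\end{proof}

Define the \emph{delay} $\Delta$ and the new angle $\hat\theta\in\Theta$ by
\[
\Delta=\theta_{2q}^{-1}(0),\qquad \hat\theta(\sigma)=\theta_{2q}(\sigma+\Delta).
\]
Our aim is to solve
\begin{equation}\label{fixed}
\hat\theta=\theta,\qquad\Delta=j\pi\qquad(j\in J).
\end{equation}
Indeed, \eqref{fixed} gives $\theta=\theta_{2q}+j\pi$. So $\theta$ is an argument of $\eps v_{2q}$, which is \eqref{close}.

For $a\in\R^2$ put $\varphi_k=a\wedge v_k$ and
\[
N_k(a)=\int_0^\pi|\varphi_k|\,d\sigma,\qquad F_k(a)=\int_0^\pi\varphi_k(\sigma)e^{i\sigma}\,d\sigma.
\]
Both integrands have period $\pi$.

\begin{lemma}\label{harm}
We have $|F_0|\ge N_0/3$. For $k\ge1$,
\[
F_{k-1}=(k-i\alpha)F_k,\qquad\max|\varphi_k|\le\pi^{k-1}\alpha^{-k}N_0.
\]
\end{lemma}

\begin{proof}
The identity follows from \eqref{chain} by integration by parts. Formula \eqref{conv} gives $\max|\varphi_k|\le N_{k-1}/\alpha$, and the upper bound follows by induction.

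Let $a\ne0$. The function $\varphi_0$ is positive on an interval $(\sigma_*,\sigma_*+\pi)$ and vanishes at its ends. By \eqref{gamma}, the derivative of $a\wedge\gamma(\vartheta)$ is $\rho\langle a,e^{i\vartheta}\rangle$, which changes sign at most once on an open interval of length $\pi$. So on $(\sigma_*,\sigma_*+\pi)$ the function $\varphi_0$ first increases and then decreases.

Its nonempty superlevel sets there are intervals containing the maximum point. Their midpoints therefore lie in one interval of length $\pi/2$; let $\sigma^*$ be its centre. If $I$ is such a superlevel set, with midpoint $\sigma_I$, then
\[
\int_I\cos(\sigma-\sigma^*)\,d\sigma=2\sin\frac{|I|}2\,\cos(\sigma_I-\sigma^*)\ge\frac{\sqrt2}\pi|I|.
\]
Integrating over the levels gives $|F_0|\ge\sqrt2N_0/\pi\ge N_0/3$.
\end{proof}

\begin{lemma}\label{range}
There are $0<\alpha_-<\alpha_+$, depending only on $U$ and $q$, with the following property. If $\hat\theta=\theta$, then $\Delta<\pi$ when $\alpha=\alpha_-$, and $\Delta>(q-1)\pi$ when $\alpha=\alpha_+$.
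\end{lemma}

\begin{proof}
\emph{Small $\alpha$.} Put $V_k=k!\,v_k$. By \eqref{conv}, $V_k$ is the convolution of $V_{k-1}$ with a probability density. So $\int_0^\pi|V_k'|\le\int_0^\pi|v_0'|$, and the last integral is half the perimeter of $U$. Since $V_{k-1}-V_k=(\alpha/k)V_k'$, we obtain $\int_0^\pi|V_k-v_0|\le C\alpha$.

The unoriented angle between nonzero vectors $a,b$ is at most $\pi|a-b|/|b|$, and $|v_0|\ge c$. The triangle inequality for angles now gives $\int_0^\pi(\theta_{k-1}-\theta_k)\le C\alpha$. If $\hat\theta=\theta$, then
\[
\pi\Delta=\int_0^\pi(\theta-\theta_{2q})\,d\sigma\le\int_0^\pi(\theta-\theta_0)\,d\sigma+C\alpha\le\frac{\pi^2}2+C\alpha.
\]
So $\Delta<\pi$ for small $\alpha$.

\emph{Large $\alpha$.} Take $a=1$, so that $\varphi_k=\operatorname{Im}v_k$. Put $\sigma_k=\theta_k^{-1}(0)$. Then $\sigma_0=0$, $\sigma_{2q}=\Delta$, and $0<\sigma_k-\sigma_{k-1}<\pi$ by Lemma~\ref{loops}. Since $\varphi_k>0$ on $(\sigma_k,\sigma_k+\pi)$, the number $F_k$ has an argument $\beta_k$ in this interval.

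The difference $\beta_k-\beta_{k-1}-\arctan(\alpha/k)$ lies in $(-3\pi/2,2\pi)$. By Lemma~\ref{harm} it is a multiple of $2\pi$, so it is zero. Hence
\[
\beta_{2q}=\beta_0+\Phi(\alpha)>\Phi(\alpha).
\]
For $\alpha\ge1$, Lemma~\ref{harm} also gives $\max|\varphi_{2q}|\le C_1|F_{2q}|$, where $C_1\ge1$ depends only on $q$. The integral of $\varphi_{2q}$ over $(\Delta,\Delta+\pi)$ is at least $|F_{2q}|$. The two end pieces of length $1/(4C_1)$ contribute at most $|F_{2q}|/2$ in total. Therefore
\[
|F_{2q}|\sin(\beta_{2q}-\Delta)=\int_\Delta^{\Delta+\pi}\varphi_{2q}\sin(\sigma-\Delta)\,d\sigma\ge\frac{|F_{2q}|}2\sin\frac1{4C_1}.
\]
So $\beta_{2q}-\Delta\le\pi-\delta_q$, where $\delta_q>0$ depends only on $q$. Thus $\Delta>\Phi(\alpha)-\pi+\delta_q$. It remains to note that $\Phi(\alpha)\to q\pi$ as $\alpha\to\infty$.
\end{proof}

Define the \emph{width} of a loop $v$ by
\[
\omega(v)=\min_{|a|=1}\int_0^\pi|a\wedge v(\sigma)|\,d\sigma>0.
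\]
It is small when $v$ spends most of its time near one line. The next lemma is the key step. It shows that the map $\theta\mapsto\hat\theta$ moves away from such loops.

\begin{lemma}\label{width}
Let $\theta\in\Theta$, $\alpha\in[\alpha_-,\alpha_+]$ and $\eta=\omega(v_0)$. Then
\[
c\eta^2\le\hat\theta'\le C/\eta,\qquad \omega(e^{i\hat\theta})\ge c\,\eta\log(1+1/\eta),
\]
where $c$ and $C$ depend only on $U$ and $q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{harm}, for all $a$ and all $k\ge1$,
\begin{equation}\label{comp}
N_k(a)\ge|F_k(a)|\ge cN_0(a),\qquad |a\wedge v_k(\sigma)|\le CN_0(a).
\end{equation}
If $a=v_{k-1}(\sigma)$, then $a\wedge v_{k-1}(\sigma-r)$ has constant sign for $0<r<\pi$. So \eqref{conv} gives
\begin{equation}\label{lower}
|a\wedge v_k(\sigma)|\ge cN_{k-1}(a)\ge cN_0(a)\qquad\text{for }a=v_{k-1}(\sigma).
\end{equation}
Since $\eta|a|\le N_0(a)\le C|a|$, it follows that $c\eta\le|v_k|\le C$.

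Write $v=v_{2q}$. From $\alpha v'=v_{2q-1}-2qv$ and \eqref{comp} we get
\begin{equation}\label{deriv}
|a\wedge v'|\le CN_0(a)\qquad\text{for all }a.
\end{equation}
In particular $|v'|\le C$. By \eqref{lower}, $\alpha\,v\wedge v'=v\wedge v_{2q-1}\ge c\eta|v_{2q-1}|\ge c\eta^2$. As $\theta_{2q}'=v\wedge v'/|v|^2$, this proves both bounds on $\hat\theta'$.

Next choose a positively oriented orthonormal basis $a_1,a_2$ with $N_0(a_1)=\eta$. Then $2N_0(a_2)\ge N_0(a_1)+N_0(a_2)\ge\int_0^\pi|v_0|\ge c$. For $a=\lambda a_1+\mu a_2$ we have both $N_0(a)\ge\eta|\lambda|$ and $N_0(a)\ge|\mu|N_0(a_2)-\eta|\lambda|$. Hence
\begin{equation}\label{norm}
N_0(a)\ge c(\eta|\lambda|+|\mu|).
\end{equation}
Write $v=Pa_1+\eta Qa_2$, so that $a\wedge v=\eta\lambda Q-\mu P$. We claim that
\begin{equation}\label{PQ}
|P|+|Q|+|P'|+|Q'|\le C,\qquad |P|+|Q|\ge c.
\end{equation}
The first bound follows from \eqref{comp} and \eqref{deriv} with $a=a_1$ and $a=a_2$. For the second, take $a=v_{2q-1}(\sigma)$. Then \eqref{lower} and \eqref{norm} give
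\[
(|P|+|Q|)(\eta|\lambda|+|\mu|)\ge|a\wedge v|\ge c(\eta|\lambda|+|\mu|).
\]

We must bound $I(a)=\int_0^\pi|a\wedge v|/|v|\,d\sigma$ from below for $|a|=1$. If $|\mu|\ge1/2$, then by \eqref{comp} and \eqref{norm}
\[
I(a)\ge cN_{2q}(a)\ge c\ge c\,\eta\log(1+1/\eta).
\]
Otherwise $|\lambda|\ge1/2$. Let $\sigma_*$ be a zero of $P$. Since $v$ is a loop, $P$ changes sign at $\sigma_*$ and has no other zero at distance less than $\pi$. By \eqref{PQ} there is $\delta\in(0,1)$, depending only on $U$ and $q$, such that $|Q|\ge c$ for $|\sigma-\sigma_*|\le\delta$. On one of the two halves of this interval the terms $\eta\lambda Q$ and $-\mu P$ do not have opposite signs. On that half, $|a\wedge v|\ge c\eta$ and $|v|\le C(|\sigma-\sigma_*|+\eta)$. Therefore
\[
I(a)\ge c\int_0^\delta\frac{\eta\,dr}{r+\eta}=c\,\eta\log(1+\delta/\eta)\ge c\,\delta\,\eta\log(1+1/\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmodel}]
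The map $\chi$ induces a $C^1$ diffeomorphism of $\R/\pi\mathbb Z$. Hence $|\gamma(\vartheta)\wedge\gamma(\phi)|\ge c|\sin(\vartheta-\phi)|$. Every unit vector has the form $\gamma(\phi)/|\gamma(\phi)|$, so $\omega(v_0)\ge c_1\omega(e^{i\theta})$ with $c_1=c_1(U)>0$.

The function $\eta\log(1+1/\eta)$ is increasing, and its ratio to $\eta$ tends to infinity as $\eta\to0$. By Lemma~\ref{width} we can therefore choose first $\eta_0\in(0,2)$ and then $\Lambda\ge1$ such that, for all $\theta\in\Theta$ and $\alpha\in[\alpha_-,\alpha_+]$,
\begin{equation}\label{inv}
\omega(e^{i\theta})\ge\eta_0\quad\Longrightarrow\quad\omega(e^{i\hat\theta})\ge\eta_0\ \text{ and }\ \Lambda^{-1}\le\hat\theta'\le\Lambda.
\end{equation}

We pass to the inverse function $S=\theta^{-1}$, for which
\[
\omega(e^{i\theta})=\min_\phi\int_0^\pi|\sin(\vartheta-\phi)|\,dS(\vartheta).
\]
Each of these integrals is linear in $S$. Integration by parts shows that it is continuous under uniform convergence. So the set
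\[
\mathcal K=\{S\in\Theta:\ \Lambda^{-1}\le S'\le\Lambda\ \text{a.e.},\ \ \omega(e^{iS^{-1}})\ge\eta_0\}
\]
is a convex compact subset of $C[0,\pi]$. It contains the identity, whose width is $2$.

Fix $j\in J$ and let $\operatorname{pr}$ be the nearest point projection of $\R$ onto $[\alpha_-,\alpha_+]$. By \eqref{inv}, the map
\[
(S,\alpha)\longmapsto\bigl(\hat\theta^{-1},\ \operatorname{pr}(\alpha+j\pi-\Delta)\bigr)
\]
sends $\mathcal K\times[\alpha_-,\alpha_+]$ into itself. It is continuous. Indeed, convergence of $(S,\alpha)$ implies uniform convergence of $\theta$, then of the $v_k$ by \eqref{conv}, and then of the $\theta_k$, because the limit loops do not vanish. Hence $\theta_{2q}^{-1}$ converges uniformly, and so do $\Delta$ and $\hat\theta^{-1}=\theta_{2q}^{-1}-\Delta$.

By Schauder's theorem there is a fixed point, and at this point $\hat\theta=\theta$. If $\alpha=\alpha_-$, then $j\pi-\Delta>0$ by Lemma~\ref{range}, so the map increases $\alpha$. If $\alpha=\alpha_+$, it decreases $\alpha$. Thus $\alpha$ is an interior point, and $\Delta=j\pi$. This solves \eqref{fixed}. Since $\theta=\hat\theta$ is $C^1$ with positive derivative, the loop $v_0$ is regular too.

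To obtain $\alpha<0$, take a solution $(\alpha,v_k)$ for the complex conjugate of $U$ and replace it by $(-\alpha,\overline{v_k(-\sigma)})$.

It remains to distinguish the solutions. The sign of $\alpha$ is determined by the direction in which the control turns. For $\alpha>0$ we have
\[
j\pi=(\theta-\theta_0)+\sum_{k=1}^{2q}(\theta_{k-1}-\theta_k).
\]
The first term is the signed angle, in $(-\pi/2,\pi/2)$, from $z_0$ to $\eps z_{2q}$. The others are the unoriented angles between $z_{k-1}$ and $z_k$. All the $z_k$ are obtained from the control by repeated integration from $\tau=0$. So the control determines $j$, whatever the phase. The case $\alpha<0$ follows by reflection.
\end{proof}

\subsection{Proof of the main result}

We have no information on the Floquet exponents of $\zeta^0$. None is needed, because the perturbation in \eqref{blow} decays exponentially as $s\to-\infty$.

\begin{lemma}\label{persist}
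Let $(\alpha,v_k)$ be a periodic solution of \eqref{chain}--\eqref{close} in which $v_{2q}$ does not vanish, and let $0<\nu<\kappa$. There is $s_0\le0$ such that for every $\beta$ system \eqref{blow} has a solution with $|\zeta(s)-\zeta^0(s)|\le e^{\nu s}$ for $s\le s_0$.
\end{lemma}

\begin{proof}
Put $A(s)=D_\zeta\mathcal F(\zeta^0(s),0)$. The difference $y=\zeta-\zeta^0$ must satisfy
\[
y'=A(s)y+R(s,y),\qquad R(s,y)=\mathcal F(\zeta^0+y,e^s)-\mathcal F(\zeta^0,0)-Ay.
\]
By \eqref{small}, $|R(s,0)|\le Ce^{\kappa s}$. Since $\mathcal F$ is $C^1$, the Lipschitz constant $L(s_0)$ of $R$ with respect to $y$ on $\{s\le s_0,\ |y|\le e^{\nu s}\}$ tends to $0$ as $s_0\to-\infty$.

Increasing $\nu$ slightly, we may assume that it is not the real part of a Floquet exponent of the periodic matrix $A$. Let $Y$ be a fundamental matrix of $y'=Ay$. Let $\Pi_-$ and $\Pi_+$ be the Floquet spectral projections for the exponents with real parts below and above $\nu$. Put
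\[
\Gamma(s,r)=\begin{cases}Y(s)\Pi_-Y(r)^{-1},&r<s,\\-Y(s)\Pi_+Y(r)^{-1},&r>s.\end{cases}
\]
Then $|\Gamma(s,r)|\le Ce^{\nu(s-r)-c|s-r|}$. Consider the operator
\[
y\longmapsto\int_{-\infty}^{s_0}\Gamma(\cdot,r)R(r,y(r))\,dr
\]
on the unit ball of the space of continuous functions with norm $\sup_{s\le s_0}e^{-\nu s}|y(s)|$. Its Lipschitz constant is at most $CL(s_0)$, and the image of $0$ has norm at most $Ce^{(\kappa-\nu)s_0}$. For sufficiently negative $s_0$ it is a contraction of the ball into itself. Its fixed point is the required $y$. A change of $\beta$ only translates $A$, so the constants do not depend on $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take the solutions from Theorem~\ref{thmodel}, and put $\bar x=(-1)^qv_q$ and $\bar u=v_0$. Lemma~\ref{persist} gives solutions of \eqref{ham} with
\[
z_k=\tau^k\bigl[v_k(\alpha\log\tau+\beta)+O(\tau^\nu)\bigr],
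\]
uniformly in $\beta$. The loop $v_{2q}$ is bounded away from zero and $B-E=O(\tau^\kappa)$. So the formula $u=\nabla h(\eps B^\top\zeta_{2q})$ shows that $u$ is $C^1$, lies on $\partial U$ and satisfies \eqref{asym}. Lemma~\ref{opt} applies with $C_0$ independent of $\beta$, and gives optimality and uniqueness.

As $s\to-\infty$, system \eqref{blow} gives $d(\zeta-\zeta^0)/ds\to0$ and $dX/ds=O(\tau)$. Consequently
\[
\frac{d\zeta_q}{ds}=\alpha v_q'(\alpha s+\beta)+o(1),\qquad\frac{du}{ds}=\alpha v_0'(\alpha s+\beta)+o(1),
\]
uniformly in $\beta$. The loops $v_q$ and $v_0$ are regular, and $ds/dt=-1/\tau$. After decreasing $T_0$, this proves the statement about rotation.

Finally, suppose that two of the solutions coincide. Then the difference of the two functions $v_0(\alpha s+\beta)$ tends to zero as $s\to-\infty$. This difference is almost periodic, so it vanishes identically. By Theorem~\ref{thmodel} the triples agree. The phases then agree because $v_0$ is injective modulo $2\pi$.
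\end{proof}

\begin{proof}[Proof of Corollaries~\ref{corpend} and~\ref{corell}]
System \eqref{pend} satisfies (A1) with $q=2$ and $\kappa=2$, so Theorem~\ref{main} applies. If $M_1=M_2$ and $U$ is a disc, then $B(0)U$ is a disc. In that case we run the preceding proof with the explicit profiles from \eqref{disc}, multiplied by its radius.

Now let $U\subset\R^n$ be an ellipsoid, after the normalization $\ell''(0)=B(0)=E$. Choose orthogonal principal axes. Each of the $n(n-1)/2$ coordinate planes is invariant under $\nabla h$. On such a plane, $\nabla h$ is the gradient of the support function of the elliptic section of $U$. So Theorem~\ref{thmodel} gives $2\lfloor q/2\rfloor$ solutions of \eqref{chain}--\eqref{close} spanning each plane. Inequality \eqref{strong} holds for ellipsoids, and the proofs of Lemmas~\ref{opt} and~\ref{persist} do not depend on the dimension. The conclusion follows as above.
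\end{proof}

\subsection{The assumptions on the control set}

We close with two examples in which the conclusion of Theorem~\ref{thmodel} fails. Where $h$ is not differentiable, the last equation in \eqref{model} stands for the maximum condition.

\begin{proposition}\label{sharp}
\textup{(a)} Let $U$ be a parallelogram centred at the origin that is not a rectangle, and let $q\ge2$. Then \eqref{model} has no solution \eqref{self} in which $v_{2q}$ is a loop.

\textup{(b)} Let $q=2$, $0<d<1$ and $U=\{u_1^2+(u_2/\mu+d)^2\le1\}$. For all sufficiently small $\mu>0$, \eqref{model} has no solution \eqref{self} in which $v_4$ does not vanish and its argument increases strictly, by $2\pi$ on each interval of length $2\pi$.
\end{proposition}

\begin{proof}
(a) Write $U=\{\lambda_1b_1+\lambda_2b_2:|\lambda_1|,|\lambda_2|\le1\}$, where $\langle b_1,b_2\rangle\ne0$. Suppose that $v=\eps v_{2q}$ is a loop. Shift $\sigma$ and, if necessary, change the sign of $b_2$. We may then assume that $\langle v,b_1\rangle$ and $\langle v,b_2\rangle$ have the signs of $\sin\sigma$ and $\sin(\sigma-\phi)$, where $0<\phi<\pi$. The maximum condition gives
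\[
v_0=b_1\operatorname{sign}\sin\sigma+b_2\operatorname{sign}\sin(\sigma-\phi).
\]
The periodic solution of \eqref{chain} depends linearly on $v_0$ and commutes with shifts. So $v(\sigma)=F(\sigma)b_1+F(\sigma-\phi)b_2$ for one scalar function $F$.

The vectors $v(0)$ and $v(\phi)$ are positive multiples of $-ib_1$ and $-ib_2$. Hence $v(0)\wedge v(\phi)$ is a positive multiple of $b_1\wedge b_2$, that is, $F(0)^2>F(\phi)F(-\phi)$. On the other hand, the equations $\langle v(0),b_1\rangle=\langle v(\phi),b_2\rangle=0$ give
\[
\langle b_1,b_2\rangle^2F(\phi)F(-\phi)=|b_1|^2|b_2|^2F(0)^2\ge\langle b_1,b_2\rangle^2F(0)^2.
\]
This is a contradiction.

(b) Here $\psi=-z_4$ and $h(\psi)=(\psi_1^2+\mu^2\psi_2^2)^{1/2}-\mu d\psi_2$. Suppose that such a solution exists. Put $w(s)=\tau^{-4}(\psi_1,\mu\psi_2)$ and $\theta=\arg w$. With $D=d/ds$ and $\mathcal L(D)=\prod_{k=1}^4(D+k)$, system \eqref{model} becomes
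\begin{equation}\label{off}
\mathcal L(D)w_1=-\cos\theta=-w_1/|w|,\qquad\mathcal L(D)w_2=-\mu^2(\sin\theta-d).
\end{equation}
On periodic functions, $\mathcal L(D)^{-1}$ is convolution with the kernel $e^{-r}(1-e^{-r})^3/6$, $r>0$, whose integral is $1/24$.

The mean of $w_1\mathcal L(D)w_1$ is negative. But $\operatorname{Re}\mathcal L(i\lambda)=\lambda^4-35\lambda^2+24$ is positive for $\lambda=0$ and for $|\lambda|\ge6$. By Parseval's identity, $|\alpha|<6$. Shift $s$ so that $\theta(0)=0$. Then $\theta$ is strictly monotone and
\begin{equation}\label{turns}
|\theta(s)|\le6|s|+2\pi.
\end{equation}

Suppose that these solutions exist for a sequence $\mu\to0$. By Helly's theorem we may assume that $\theta$ converges pointwise to a monotone function $\theta_\infty$. By the convolution formula, $w_1$ converges locally uniformly to a function $w_\infty$, and $w_2\to0$ uniformly. So $\sin\theta_\infty=0$ wherever $w_\infty\ne0$.

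Since $w_2(0)=0$, the convolution of the kernel with $\sin\theta$ equals $d/24$ at $s=0$. The same holds in the limit. Thus $\sin\theta_\infty\ne0$ on a set of positive measure. This set contains a continuity point of $\theta_\infty$, and hence a compact interval $I$ of positive length. On $I$ we have $w_\infty=0$, so $|w|\to0$ uniformly there.

Let $[s_1,s_2]\subset I$ with $s_1<s_2$, and put $b(s)=(s-s_1)^4(s_2-s)^4$. Integrating the first equation in \eqref{off} against $b$ gives
\[
\int_{s_1}^{s_2}w_1\Bigl(\mathcal L(-D)b+\frac b{|w|}\Bigr)\,ds=0.
\]
The function $\mathcal L(-D)b$ is bounded, and it is positive near both ends. So for small $\mu$ the bracket is positive, and $w_1$ has a zero in $(s_1,s_2)$. This applies to any finite number of disjoint subintervals of $I$. Hence the number of zeros of $\cos\theta$ in $I$ tends to infinity. Since $\theta$ is strictly monotone, this contradicts \eqref{turns}.
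\end{proof}

\end{document}
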